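# Minimax Conditional Independence Testing of Random Objects under Lipschitz Regularity: Phase Transitions in Dimensions Four and Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance profile embedding makes it possible to test $X\perp\!\!\!\perp Y\mid Z$ when all three variables are random objects. We determine how much conditional dependence is needed for detection. We assume that the conditional means and cross-covariance of bounded features of $X$ and $Y$ are Lipschitz in $Z$ with a known constant, and we leave the law of $Z$ unrestricted. Dependence is measured by the expected norm of the conditional cross-covariance.

When $Z$ lies in an Ahlfors regular space of dimension $d$, such as a cube or a compact manifold, the minimax separation rate is $n^{-2/(d+4)}$ for $d\le4$ and $n^{-3/(2d+4)}$ for $4\le d\le8$. For $d>8$ it is $n^{-(d+4)/(d(d+2))}$, up to a factor $(\log n)^{4/d}$. The lower bounds hold already for binary $X$ and $Y$. Both transitions disappear if the density of $Z$ is uniformly bounded. The upper bounds come from one test, whose explicit critical value gives finite-sample size control on every separable metric space. In this model, uniformly consistent testing is possible exactly when the conditioning space is totally bounded. For distributions on an interval under a Wasserstein metric of finite order, the rate is $1/\log n$.

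## 1 Introduction

Conditional independence underlies graphical models, variable selection and causal discovery. In many current applications the variable to be adjusted for is a random object, such as a covariance matrix, a composition or a probability distribution.

Tan, Li and Xue (2026) introduced the distance profile embedding (DPE), which represents an object by its distances to reference points. They showed that it preserves conditional independence and built a kernel test that allows an object-valued conditioning variable. Their limit theory rests on range, source and eigenvalue conditions for covariance operators (their Assumptions 5–8). It describes power along fixed directions of departure from the null. It leaves open how the geometry of the conditioning space limits what any test can detect. Other tests for random objects are due to Zhou and Müller (2025) and Zhang, Yang and Shao (2026).

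Some regularity is necessary. Without it, no test of uniform level has nontrivial power (Shah and Peters, 2020); see Sutherland (2026) for the pointwise question. Canonne et al. (2018) found the sample complexity for binary $X,Y$ and finite $Z$. Under Lipschitz conditions, Neykov, Balakrishnan and Wasserman (2021) obtained the minimax rate $n^{-2/5}$ for $X,Y$ on fixed finite alphabets and real $Z$, with extensions to low dimension. Local permutation and local debiasing methods were developed by Kim et al. (2022), Chen, Hore and Barber (2026), and Gao, Gan and Ghosal (2026). To our knowledge, the minimax rate in general dimension has not been determined, even for binary $X,Y$ and $Z\in[0,1]^d$. This leads to two questions.

> *(Q1) On which conditioning spaces can conditional independence be tested uniformly under Lipschitz regularity?*

> *(Q2) What is the smallest detectable conditional dependence when the conditioning space has dimension $d$?*

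Classical signal detection (Ingster and Suslina, 2003) suggests the answer $n^{-2/(d+4)}$ to (Q2). We show that this is correct only for $d\le4$. Table 1 summarizes the rates.

**Table 1.** Minimax separation rates in the Lipschitz model of Section 2. Dimension means Ahlfors regular dimension.

| Conditioning space | Law of $Z$ | Rate | Source |
|---|---|---|---|
| $[0,1]$, with binary $X,Y$ | continuous | $n^{-2/5}$ | Neykov et al. (2021) |
| dimension $d\le4$ | arbitrary | $n^{-2/(d+4)}$ | Theorem 1 |
| dimension $4\le d\le8$ | arbitrary | $n^{-3/(2d+4)}$ | Theorem 1 |
| dimension $d>8$ | arbitrary | $n^{-(d+4)/(d(d+2))}$, up to logarithms | Theorem 1 |
| any dimension $d$ | bounded density | $n^{-2/(d+4)}$ | Theorem 2 |
| laws on $[0,1]$ under $W_p$, $p<\infty$ | arbitrary | $1/\log n$ | Corollary 7 |
| not totally bounded | arbitrary | does not tend to zero | Corollary 7 |

Our contributions, all within this model, are as follows.

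- **The minimax exponent in every dimension.** We answer (Q2) on Ahlfors regular spaces, up to constants for $d\le8$ and up to a logarithmic factor for $d>8$. The exponent does not depend on the spaces of $X$ and $Y$.
- **A test with finite-sample validity.** The test groups observations into nearby triples. It needs no regression, operator inversion or resampling.
- **A lower bound from confounding.** We show that weak conditional dependence at a fine scale can be imitated by confounding at a coarser scale. This mechanism determines the exponent above dimension eight.
- **General conditioning spaces.** We answer (Q1) and obtain rates for distribution-valued $Z$. We also show that covering numbers alone do not determine the polynomial exponent.

Section 2 sets up the model and Section 3 states the minimax rates. Section 4 constructs the test, and Section 5 gives the lower bounds. Section 6 treats particular spaces and Section 7 concludes. The proofs are in the Supplementary Material that follows.

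## 2 Preliminaries

**Random objects and features.** Let $X$ and $Y$ take values in Polish spaces, and let $Z$ take values in a separable metric space $(\Omega_Z,d_Z)$. We observe $n$ independent copies of $(X,Y,Z)$. Fix feature maps $\varphi$ for $X$ and $\psi$ for $Y$. The following is assumed throughout.

**Assumption 1.** The maps $\varphi$ and $\psi$ are measurable and nonconstant, and take values in the unit balls of separable Hilbert spaces.

Define
$$p(z)=E[\varphi(X)\mid Z=z],\qquad q(z)=E[\psi(Y)\mid Z=z],$$
$$\Sigma(z)=E[\varphi(X)\otimes\psi(Y)\mid Z=z]-p(z)\otimes q(z),\qquad \Delta(P)=E\|\Sigma(Z)\|.$$
Tensors carry the Hilbert–Schmidt norm, so $\|\Sigma(Z)\|\le1$. The quantity $\|\Sigma(z)\|$ is the conditional dependence criterion studied by Park and Muandet (2020).

Two cases are of main interest. In the first, $\varphi$ and $\psi$ are the feature maps of Gaussian kernels on the DPEs of $X$ and $Y$. Under the conditions on the reference measures in Tan, Li and Xue (2026), their Corollaries 2 and 5 apply to each conditional law. Hence $\Delta(P)=0$ exactly when $X\perp\!\!\!\perp Y\mid Z$. In the second, the *binary case*, $X,Y\in\{-1,1\}$ and both features are the identity. Then $\Delta(P)$ is the $L_1$ distance between $P$ and $P_ZP_{X|Z}P_{Y|Z}$.

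**The Lipschitz model.** Let $\mathcal P$ be the class of laws satisfying the next assumption.

**Assumption 2.** The functions $p$, $q$ and $\Sigma$ have versions that are 1-Lipschitz on $\Omega_Z$.

Any other known Lipschitz constant is handled by rescaling $d_Z$. After such a rescaling, the assumption holds whenever $z\mapsto P_{XY|Z=z}$ is Lipschitz in total variation. Gaussian DPE features are bounded and Lipschitz, so for them Lipschitz continuity in the 1-Wasserstein metric also suffices.

Put
$$\mathcal P_0=\{P\in\mathcal P:X\perp\!\!\!\perp Y\mid Z\},\qquad \mathcal P_1(\varepsilon)=\{P\in\mathcal P:\Delta(P)\ge\varepsilon\}.$$
The *minimax separation* $\varepsilon_n$ is the infimum of those $\varepsilon>0$ for which some test satisfies
$$\sup_{P\in\mathcal P_0}P^n(\text{reject})+\sup_{P\in\mathcal P_1(\varepsilon)}P^n(\text{accept})\le\tfrac12 .$$
A supremum over the empty set is zero.

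**Size of the conditioning space.** Let $N(r)$ be the least number of Borel sets of diameter at most $r$ that partition $\Omega_Z$, possibly infinite. Define
$$B_n=\int_0^2r^3\min\{n,N(r)\}\,dr .$$
Write $B(z,r)$ for a closed ball. Some results use Ahlfors regularity.

**Assumption 3.** There are $d>0$, $C_0\ge1$ and a probability measure $\mu$ on $\Omega_Z$ such that $C_0^{-1}r^d\le\mu(B(z,r))\le C_0r^d$ for all $z$ and all $0<r\le1$.

This implies $N(r)\asymp r^{-d}$ for $r\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Minimax Rates

Define
$$\rho(d)=\min\Big\{\frac2{d+4},\ \frac3{2d+4},\ \frac{d+4}{d(d+2)}\Big\}.$$
The minimum is the first term for $d\le4$, the second for $4\le d\le8$, and the third for $d\ge8$.

**Theorem 1.** Suppose Assumption 3 holds. There are $c,C>0$, depending only on $d,C_0,\varphi,\psi$, such that for all large $n$
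$$c\,n^{-\rho(d)}\le\varepsilon_n\le C\,n^{-\rho(d)}\qquad\text{if }d\le8,$$
$$c\,n^{-\rho(d)}(\log n)^{-4/d}\le\varepsilon_n\le C\,n^{-\rho(d)}\qquad\text{if }d>8 .$$
The same bounds hold if both hypotheses are restricted to laws with $P_Z\ll\mu$.

Hölder regularity of order $s\in(0,1]$ is included. Indeed, $d_Z^s$ is a metric of dimension $d/s$, so the exponent is $\rho(d/s)$ and the transitions occur at $d=4s$ and $d=8s$.

Thus the existence of a density for $Z$ does not help. A uniform bound on that density does.

**Theorem 2.** Suppose Assumption 3 holds and fix $C_1\ge1$. Restrict the alternative to laws with $P_Z\le C_1\mu$. Then the minimax separation has order $n^{-2/(d+4)}$ for every $d>0$, whether or not the null is restricted in the same way.

## 4 Construction of the Test

### 4.1 Test Statistic

Let $n\ge6$. Take two disjoint subsamples $I$ and $I'$, each of size $m=3\lfloor n/6\rfloor$. Fix a finite or countable Borel partition of $\Omega_Z$ into *cells*.

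Within each subsample, repeatedly remove the three observations whose $Z$-values have the smallest diameter, breaking ties by index. This divides the subsample into triples. If $i$ shares its triple with $j<k$, set
$$U_i=\{\varphi(X_i)-\varphi(X_j)\}\otimes\{\psi(Y_i)-\psi(Y_k)\},\qquad \delta_i=\min\{2,\operatorname{diam}(Z_i,Z_j,Z_k)\}.$$
Differencing nearby observations is a familiar way to remove nuisance functions; see, for example, Robins et al. (2008). We use different neighbours for $X$ and $Y$, so that the mean of $U_i$ involves $\Sigma$ only at $Z_i$. This matters because a triple may be much wider than a cell.

Let $N_A$ and $N'_A$ count the observations of the two subsamples in cell $A$. Let $\mathcal A$ be the set of cells with both counts positive. For $A\in\mathcal A$, put
$$V_A=N_A^{-1/2}\sum_{i\in I:\,Z_i\in A}U_i,$$
and define $V'_A$ from $I'$ in the same way. Set
$$T_n=\sum_{A\in\mathcal A}\langle V_A,V'_A\rangle,\qquad K=|\mathcal A|,\qquad R=\sum_{A\in\mathcal A}\ \sum_{i\in I\cup I':\,Z_i\in A}\delta_i^4 .$$
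The inner products are computed from the Gram matrices of $\varphi$ and $\psi$. At level $\alpha$, we reject when
$$T_n>R+48\sqrt{(K+R)/\alpha}.\tag{1}$$

### 4.2 Size and Power

**Theorem 3.** For every separable $\Omega_Z$, every partition, every $n\ge6$ and every $P\in\mathcal P_0$, test (1) rejects with probability at most $\alpha$. This holds conditionally on $Z_1,\dots,Z_n$.

**Theorem 4.** For $\alpha,\gamma\in(0,1)$ there is $C=C(\alpha,\gamma)$ with the following property. Let $0<\varepsilon\le1$ and $N=N(\varepsilon/2)<\infty$, and use $N$ cells of diameter at most $\varepsilon/2$. If
$$\frac{n^2\varepsilon^2}{n+N}\ge C\Big\{\sqrt{\min(n,N)}+B_n\Big\},\tag{2}$$
then test (1) has power at least $1-\gamma$ against every $P\in\mathcal P_1(\varepsilon)$.

The left side of (2) is the signal, and the terms on the right are noise and confounding bias. Above dimension four, the optimal partition has more cells than observations. The signal then comes from rare collisions, while the noise can be of order $\sqrt n$. Above dimension eight, the bias $B_n\asymp n^{1-4/d}$ exceeds this noise.

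## 5 Lower Bounds

The first lower bound holds on every conditioning space. It adapts the heavy-and-light construction from discrete closeness testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016).

**Theorem 5.** There is $c>0$, depending only on $\varphi,\psi$, with the following property. If $0<r\le1$, $2\le N(r)\le\infty$ and
$$r^2\le c\Big\{\frac{\sqrt{N(r)}}n+\frac{N(r)}{n^{3/2}}\Big\},$$
then $\varepsilon_n\ge cr$.

The second shows that, on regular spaces of high dimension, no test can avoid the bias term in (2), apart from logarithms.

**Theorem 6.** Suppose Assumption 3 holds with $d>4$. There is $c>0$, depending only on $d,C_0,\varphi,\psi$, such that for all large $n$
$$\varepsilon_n\ge c\,n^{-(d+4)/(d(d+2))}(\log n)^{-4/d}.$$

The proof expands the likelihood of a random alternative and reproduces each term by a signed mixture of null laws. The positive part of that mixture is added to the null prior, and the negative part to the alternative prior. Fitting nuisance functions to a configuration of points is in the spirit of Shah and Peters (2020). Matching Poisson mixtures through polynomial approximation is standard in functional estimation (Wu and Yang, 2016).

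## 6 Examples of Conditioning Spaces

### 6.1 Manifolds

Compact Riemannian manifolds satisfy Assumption 3. So do closed geodesic balls of positive definite matrices under the affine invariant metric. The rate is $n^{-1/3}$ on the sphere $\mathbb S^2$. On a ball of $3\times3$ matrices it is $n^{-3/16}$, compared with $n^{-1/5}$ under a density bound. For $4\times4$ matrices it is $n^{-7/60}$ up to logarithms, compared with $n^{-1/7}$.

### 6.2 Spaces of Distributions

**Corollary 7.** The minimax separation $\varepsilon_n$ tends to zero if and only if $\Omega_Z$ is totally bounded. If $\log N(r)\asymp r^{-\kappa}$ as $r\to0$ for some $\kappa>0$, then $\varepsilon_n\asymp(\log n)^{-1/\kappa}$. In particular, $\varepsilon_n\asymp1/\log n$ for the space of laws on $[0,1]$ under $W_p$, $1\le p<\infty$.

Tan, Li and Xue (2026) condition on a mortality distribution under $W_1$, $W_2$ and $W_\infty$. For the first two metrics, Lipschitz regularity on the full space yields only a logarithmic rate. Under $W_\infty$, distinct laws supported on $\{0,1\}$ are at distance one. Uniform consistency therefore fails on any conditioning space containing infinitely many of them. Polynomial rates in such applications require further structure, such as a low-dimensional family of distributions.

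### 6.3 Spaces with the Same Covering Numbers

Assumption 3 cannot be replaced in Theorem 1 by the condition $N(r)\asymp r^{-d}$.

**Proposition 8.** For every integer $d\ge20$ there is a compact metric space with $N(r)\asymp r^{-d}$ on which, in the binary case, $\varepsilon_n=O(n^{-7/(6d+8)})$. For these $d$, we have $7/(6d+8)>\rho(d)$.

## 7 Conclusion

In the Lipschitz model with an unrestricted law of $Z$, conditional independence testing on Ahlfors regular spaces has three regimes, separated at dimensions four and eight. A single test attains all three exponents. The exact logarithmic factor above dimension eight remains open. The critical value in (1) is conservative, and we have not studied its numerical performance.

## Supplementary Material

### S1 Proof of Theorem 3

Let $\mathbf Z=(Z_1,\dots,Z_n)$. Regard $V=(V_A)$ and $V'=(V'_A)$ as vectors in a direct sum of Hilbert spaces, so that $T_n=\langle V,V'\rangle$. Since the members of a triple are distinct,
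$$E[U_i\mid\mathbf Z]=\Sigma(Z_i)+b_i,\qquad b_i=\{p(Z_i)-p(Z_j)\}\otimes\{q(Z_i)-q(Z_k)\},$$
and $\|b_i\|\le\delta_i^2$. Define $\beta,\beta'$ like $V,V'$, with $b_i$ in place of $U_i$. The Cauchy–Schwarz inequality in each cell gives
$$\|\beta\|^2+\|\beta'\|^2\le R.\tag{3}$$

Given $\mathbf Z$, different triples are independent, and $\|U_i\|\le4$. Apply $\|v_1+v_2+v_3\|^2\le3\sum_i\|v_i\|^2$ within each triple. For every $g=(g_A)$ this gives
$$\operatorname{Var}(\langle g,V\rangle\mid\mathbf Z)\le48\|g\|^2,\qquad E\big[\|V-E[V\mid\mathbf Z]\|^2\mid\mathbf Z\big]\le48K.\tag{4}$$
The same bounds hold for $V'$, which is conditionally independent of $V$.

Under the null, $E[T_n\mid\mathbf Z]=\langle\beta,\beta'\rangle\le R$. By (3) and (4),
$$\operatorname{Var}(T_n\mid\mathbf Z)\le48^2K+48R.$$
Chebyshev's inequality proves the claim when $K>0$. When $K=0$, the test does not reject. ∎

### S2 Proof of Theorem 4

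For cells of positive probability, put $\lambda_A=mP(Z\in A)$ and $\Sigma_A=E[\Sigma(Z)\mid Z\in A]$. Define
$$S=\sum_A\lambda_A\min(1,\lambda_A)\|\Sigma_A\|^2 .$$

**Lemma S1.** There is $C=C(\alpha,\gamma)$ such that the power is at least $1-\gamma$ whenever $P\in\mathcal P$ and $S\ge C(1+\sqrt{EK}+ER)$.

*Proof.* Let $\mathcal G$ be the $\sigma$-field recording the cell of each observation. For $A\in\mathcal A$, set $M_A=\sqrt{N_A}\,\Sigma_A$ and $M'_A=\sqrt{N'_A}\,\Sigma_A$. Write
$$V=M+\beta+\zeta,\qquad V'=M'+\beta'+\zeta'.$$

The vector $\zeta$ is the sum of $V-E[V\mid\mathbf Z]$ and the vector with coordinates
$$N_A^{-1/2}\sum_{i\in I:\,Z_i\in A}\{\Sigma(Z_i)-\Sigma_A\}.$$
Given $\mathcal G$, these two vectors are centred and uncorrelated. The second has independent coordinates with second moments at most one. By (4), the conditional covariance operator of $\zeta$ therefore has norm at most $49$ and trace at most $49K$. Moreover, $(\beta,\zeta)$ and $(\beta',\zeta')$ are independent given $\mathcal G$.

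Since $P(N'_A>0)\le\min(1,\lambda_A)$, we have $E\|M\|^2\le S$, and likewise $E\|M'\|^2\le S$. Together with (3), this yields
$$E\langle\zeta,M'+\beta'\rangle^2\le98(S+ER),\qquad E\langle M+\beta,\zeta'\rangle^2\le98(S+ER),$$
$$E\langle\zeta,\zeta'\rangle^2\le49^2EK,\qquad E\big|\langle M,\beta'\rangle+\langle\beta,M'\rangle+\langle\beta,\beta'\rangle\big|\le2\sqrt{S\,ER}+ER .$$
Hence $(T_n-\langle M,M'\rangle)/S\to0$ in probability as $C\to\infty$, uniformly under the hypothesis of the lemma. The critical value in (1), divided by $S$, also tends to zero in this sense.

It remains to bound $\langle M,M'\rangle$ from below. We have
$$\langle M,M'\rangle\ge W:=\sum_A\min(N_A,N'_A)\|\Sigma_A\|^2 .$$
By Cauchy–Schwarz,
$$\lambda_A^4=(EN_AN'_A)^2\le E\min(N_A,N'_A)\cdot E[N_AN'_A(N_A+N'_A)].$$
The last factor is at most $2\lambda_A^2(1+\lambda_A)$, so $EW\ge S/4$.

Deleting an observation of $I$ in cell $A$ changes $W$ by at most $\|\Sigma_A\|^2\mathbf 1\{N'_A>0\}$, and similarly for $I'$. The Efron–Stein inequality and $\|\Sigma_A\|\le1$ give $\operatorname{Var}W\le2S$. Thus $P(W<S/8)\le128/S$, which proves the lemma. ∎

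We now bound $R$ and $S$. Consider the first step at which the grouping of a subsample selects a triple of diameter greater than $r$. No set of diameter at most $r$ then contains three remaining points, so at most $2N(r)$ points remain. Consequently,
$$\sum_{i\in I}\delta_i^4=\int_0^24r^3\,\#\{i\in I:\delta_i>r\}\,dr\le8B_n.\tag{5}$$
It follows that $R\le16B_n$. Clearly $K\le\min(n,N)$.

The cells have diameter at most $\varepsilon/2$ and $\Sigma$ is 1-Lipschitz. For $P\in\mathcal P_1(\varepsilon)$, this gives $\sum_A\lambda_A\|\Sigma_A\|\ge m\varepsilon/2$. By Cauchy–Schwarz,
$$\frac{m^2\varepsilon^2}4\le S\sum_A\max(1,\lambda_A)\le S(m+N).\tag{6}$$
Since $m\ge n/4$, condition (2) implies the hypothesis of Lemma S1. ∎

### S3 Reduction to Poisson Mixtures

A *binary model* consists of a finite measure $\Lambda$ on $\Omega_Z$ and real 1-Lipschitz functions $p,q,\Sigma$ for which
$$P(x,y\mid z)=\tfrac14\big\{(1+p(z)x)(1+q(z)y)+\Sigma(z)xy\big\},\qquad x,y\in\{-1,1\},$$
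is nonnegative. It generates a Poisson process of locations with intensity $\Lambda$, labelled independently according to $P(\cdot,\cdot\mid z)$. Write $|\Lambda|$ for the total mass.

For a finite signed measure $\Pi$ on models, let $\mathsf M(\Pi)$ be the corresponding mixture of process laws. For signed measures, $\|\cdot\|$ denotes the total variation norm.

**Lemma S2.** Suppose priors $\Pi_0,\Pi_1$ satisfy the following:

1. $|\Lambda|\ge100n$ almost surely under both priors.
2. $\Sigma=0$ almost surely under $\Pi_0$.
3. $\int|\Sigma|\,d\Lambda\ge a|\Lambda|$ with $\Pi_1$-probability at least $0.9$.
4. The total variation distance between $\mathsf M(\Pi_0)$ and $\mathsf M(\Pi_1)$ is at most $1/4$.

Then $\varepsilon_n\ge c_0a$, where $c_0>0$ depends only on $\varphi,\psi$.

*Proof.* Choose objects $x_\pm,y_\pm$ for which
$$c_0=\tfrac14\|\varphi(x_+)-\varphi(x_-)\|\,\|\psi(y_+)-\psi(y_-)\|>0,$$
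and identify the labels with these objects. A binary model then defines a law in $\mathcal P$ with $P_Z=\Lambda/|\Lambda|$ and $\Delta=c_0\int|\Sigma|\,dP_Z$.

By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $0.011$. Otherwise, $n$ of its points chosen at random form an independent sample from this law. A test with total error at most $1/2$ at separation $c_0a$ would therefore distinguish the mixtures with total error at most $0.5+0.1+0.022<3/4$. This contradicts condition 4. ∎

We also use the following *gluing property*. Suppose points $z_i$ are at mutual distances at least $2a$, and each $f_i$ is 1-Lipschitz with $|f_i|\le(a-d_Z(\cdot,z_i))_+$. Then $\sum_if_i$ is 1-Lipschitz. Indeed, if $f_i(z)\ne0$ and $f_j(z')\ne0$ with $i\ne j$, then
$$|f_i(z)|+|f_j(z')|\le2a-d_Z(z,z_i)-d_Z(z',z_j)\le d_Z(z,z').$$
The other cases involve only one $f_i$.

### S4 Proof of Theorem 5

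Put $a=r/4$. A maximal $2a$-separated set has at least $N(r)$ points. Choose $2a$-separated points $z_0,\dots,z_k$, where $k=N(r)-1$ if $N(r)<\infty$ and $k$ is sufficiently large otherwise. Then
$$a^2\le2c\,\big(\sqrt k/n+k/n^{3/2}\big).\tag{7}$$

Take $p=q=0$, put mass $100n$ at $z_0$, and let $\lambda=n/k$. Set $w=0$ if $k\le2n$, and $w=\lambda/40$ otherwise. Independently for $1\le i\le k$, make $z_i$ *heavy*, with mass one, with probability $w$. Otherwise make it *light*, with mass $\lambda$. Under $\Pi_0$, take $\Sigma=0$. Under $\Pi_1$, take
$$\Sigma=\sum_{i\text{ light}}\sigma_i\,(a-d_Z(\cdot,z_i))_+$$
with independent uniform signs $\sigma_i$.

With probability at least $39/40$, at most $n$ sites are heavy and at least $k/2$ are light. On that event, $\int|\Sigma|\,d\Lambda\ge an/2$ and $|\Lambda|\le102n$.

The sites are independent under both mixtures. If $k\le2n$, the chi-squared divergence at one site is $\cosh(\lambda a^2)-1$. The total divergence is then at most $\exp\{n^2a^4/(2k)\}-1$.

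Now suppose $k>2n$. Given $j$ observations at a light site, the divergence between the label laws is
$$\chi_j=\tfrac12\{(1+a^2)^j+(1-a^2)^j\}-1 .$$
This is zero for $j\le1$ and at most $2^ja^4$ otherwise. The null probability of $j$ observations at a site is at least $w/(e\,j!)$. The divergence at one site is therefore at most
$$\sum_{j\ge2}\frac{(\lambda^j/j!)^2}{w/(e\,j!)}\,2^ja^4\le40e^3\lambda^3a^4 .$$
The total divergence is at most $\exp(40e^3n^3a^4/k^2)-1$.

In both cases, (7) makes the divergence at most $1/4$ when $c$ is small. The total variation distance is then at most $1/4$, and Lemma S2 applies. ∎

### S5 Proof of Theorem 6

The first ingredient is a signed mixture of Poisson laws that is close to a count of exactly one.

**Lemma S3.** For every integer $L\ge1$ there is a signed measure $\pi$ on $[0,1]$ such that $\|\pi\|\le1+2L^2$ and
$$\Big\|\int\operatorname{Poi}(\tau)\,\pi(d\tau)-e_1\Big\|\le\eta_L:=2L^2\sum_{j>L}\frac{2^j}{j!},$$
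where $e_j$ is the unit mass at the integer $j$.

*Proof.* Markov's polynomial inequality gives $|f'(0)|\le2L^2\sup_{[0,1]}|f|$ for polynomials of degree at most $L$. By the Hahn–Banach and Riesz theorems, some signed measure $\pi'$ of norm at most $2L^2$ represents $f\mapsto f'(0)$ on these polynomials. Let $\pi$ be $\pi'$ plus the unit mass at zero.

With $\mathsf S$ denoting the shift on $\ell_1$,
$$\operatorname{Poi}(\tau)=\sum_{j\ge0}\frac{\tau^j}{j!}(\mathsf S-\mathrm{Id})^je_0 .$$
The terms with $j\le L$ integrate to $e_0+(\mathsf S-\mathrm{Id})e_0=e_1$. The remainder has norm at most $\eta_L$. ∎

**Step 1: Scales.** Set
$$L=\lceil\log n\rceil,\qquad b=1+2L^2,\qquad k=bn,\qquad\lambda=1/b.$$
Then $n\eta_L\to0$. Let
$$\delta=c_1k^{-1/d},\qquad a=c_2(\lambda\delta^{d+4})^{1/(d+2)}.\tag{8}$$
By Assumption 3, we can choose $c_1$ so that there are $6\delta$-separated points $o_0,\dots,o_k$. The constant $c_2\le1$ is fixed in Step 4. For large $n$, we have $a\le\delta\le1/6$ and $\eta_L\le1$, and
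$$a\asymp n^{-(d+4)/(d(d+2))}(\log n)^{-4/d}.$$
Steps 2–4 concern a single centre $o\in\{o_1,\dots,o_k\}$. The constants $c,C$ in these steps depend only on $d$ and $C_0$.

**Step 2: The signal.** Let $D=B(o,2\delta)$ and $\nu=\lambda\,\mu(\cdot\cap D)/\mu(D)$. Take a maximal $2a$-separated set $\{w_j\}$ in $B(o,\delta)$. It has at least $c(\delta/a)^d$ points. The functions $t_j=(a-d_Z(\cdot,w_j))_+$ are positive on disjoint subsets of $D$, and
$$\sum_j\int t_j\,d\nu\ge c\lambda a,\qquad\int t_j^2\,d\nu\le C\lambda a^2(a/\delta)^d.\tag{9}$$

The *base model* has $\Lambda=\nu$ and $p=q=\Sigma=0$. The *signal prior* has $\Lambda=\nu$, $p=q=0$ and $\Sigma_\sigma=\sum_j\sigma_jt_j$, with independent uniform signs. Denote their process laws by $Q_0$ and $Q_1$. The density of $Q_1$ with respect to $Q_0$ is
$$E_\sigma\prod_i\{1+\Sigma_\sigma(z_i)x_iy_i\}.$$

For $\mathbf z\in D^m$, let $h_m(\mathbf z)=E_\sigma\prod_{i\le m}\Sigma_\sigma(z_i)$. Then $h_1=0$. Also $h_m\ge0$, because every product of signs has mean zero or one.

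For $\mathbf u\in D^l$, define a signed measure $\Gamma_{\mathbf z,\mathbf u}$ on labelled configurations as follows. There is exactly one observation at each $z_i$ and each $u_j$. Relative to uniform labels, the density is $\prod_{i\le m}x_iy_i$, which involves only the labels at $\mathbf z$. Expanding the likelihood ratio gives
$$Q_1-Q_0=e^{-\lambda}\sum_{m\ge2,\ l\ge0}\frac1{m!\,l!}\iint h_m(\mathbf z)\,\Gamma_{\mathbf z,\mathbf u}\ \nu^m(d\mathbf z)\,\nu^l(d\mathbf u).\tag{10}$$
Since $\nu$ has no atoms, the locations are almost everywhere distinct.

**Step 3: Imitating each term by null models.** Define
$$g_{\mathbf u}(z)=\min\Big\{(3\delta-d_Z(z,o))_+,\ \min_{j\le l}d_Z(z,u_j)\Big\},$$
omitting the second entry when $l=0$. This function is 1-Lipschitz and at most one. It vanishes at every $u_j$ and is positive at every $z_i$.

For $s,t\in[0,1]$, consider the conditionally independent labelling with
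$$p=sg_{\mathbf u},\qquad q=tg_{\mathbf u},\qquad\Sigma=0.$$
Let $\Gamma^{s,t}_{\mathbf z,\mathbf u}$ be the law of one observation at each location under this labelling. Its label density is
$$\prod_{i\le m}\{1+sg_{\mathbf u}(z_i)x_i\}\{1+tg_{\mathbf u}(z_i)y_i\}.$$
The coefficient of $s^mt^m$ is $\prod_{i\le m}g_{\mathbf u}(z_i)^2x_iy_i$.

The divided difference at $0,1/m,\dots,1$ extracts the coefficient of $s^m$ from a polynomial of degree at most $m$. It is a signed measure $\omega_m$ with total mass zero and norm $(2m)^m/m!\le(2e)^m$. Therefore
$$\Gamma_{\mathbf z,\mathbf u}=\prod_{i\le m}g_{\mathbf u}(z_i)^{-2}\iint\Gamma^{s,t}_{\mathbf z,\mathbf u}\ \omega_m(ds)\,\omega_m(dt).\tag{11}$$

Keep this labelling, and let $\Lambda$ put masses $\tau_1,\dots,\tau_{m+l}$ at the $m+l$ locations. This is a null model. Its counts are independent Poisson variables, and the law of the labels given the counts does not depend on $\tau$. Integrating its process law against $\pi^{\otimes(m+l)}$ thus gives $\Gamma^{s,t}_{\mathbf z,\mathbf u}$, up to an error of norm at most
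$$(1+\eta_L)^{m+l}-1\le2^{m+l}\eta_L .$$
The mixing measure has norm at most $b^{m+l}$, and every model used has $1+|\Lambda|\le2^{m+l}$.

Substitute these mixtures into (11), and then (11) into (10). This defines a signed measure $\Theta$ on null models such that
$$\|\mathsf M(\Theta)-(Q_1-Q_0)\|\le\eta_L\Xi,\qquad\int(1+|\Lambda|)\,d|\Theta|\le\Xi,\tag{12}$$
where
$$\Xi=\sum_{m\ge2,\ l\ge0}\frac{(2b)^{m+l}(2e)^{2m}}{m!\,l!}\iint h_m(\mathbf z)\prod_{i\le m}g_{\mathbf u}(z_i)^{-2}\ \nu^m(d\mathbf z)\,\nu^l(d\mathbf u).$$
Step 4 shows that $\Xi<\infty$, which justifies the construction. Since each $\omega_m$ has total mass zero, so does $\Theta$.

**Step 4: The cost of imitation.** On $D$,
$$g_{\mathbf u}^{-4}\le\delta^{-4}+\sum_{j\le l}d_Z(\cdot,u_j)^{-4}.$$
Because $d>4$, summing over dyadic annuli gives $\int_Dd_Z(z,u)^{-4}\mu(dz)\le C\delta^{d-4}$ for $u\in D$. Hence
$$\int g_{\mathbf u}^{-4}\,d\nu\le C\lambda\delta^{-4}(1+l).$$
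Put $v_j=\int t_jg_{\mathbf u}^{-2}\,d\nu$. By Cauchy–Schwarz, (9) and the disjointness of the sets $\{t_j>0\}$,
$$\sum_jv_j^2\le C\lambda^2a^{d+2}\delta^{-d-4}(1+l).$$

Let $H=8e^2b$. For fixed $\mathbf u$,
$$\begin{aligned}
\sum_{m\ge2}\frac{H^m}{m!}\int h_m(\mathbf z)\prod_{i\le m}g_{\mathbf u}(z_i)^{-2}\,\nu^m(d\mathbf z)
&=E_\sigma\exp\Big(H\sum_j\sigma_jv_j\Big)-1\\
&=\prod_j\cosh(Hv_j)-1\ \le\ e^{\theta(1+l)}-1.
\end{aligned}$$
Here $\theta=Ca^{d+2}\delta^{-d-4}=Cc_2^{d+2}\lambda$, by $b\lambda=1$ and (8). For $\theta\le1$, convexity bounds the last expression by $\theta e^{1+l}$. Integrating over $\mathbf u$ and summing over $l$ gives
$$\Xi\le\sum_{l\ge0}\frac{(2b\lambda)^l}{l!}\,\theta e^{1+l}=\theta e^{1+2e}.$$
Fix $c_2$ small enough that $\theta\le1$ and $\Xi\le\lambda/100$.

**Step 5: The priors.** Write $\Theta=\Theta^+-\Theta^-$ for the Jordan decomposition. Both parts have the same mass $\vartheta\le\Xi$. At the centre $o$, define
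$$\Pi_0^o=\frac{\text{unit mass at the base model}+\Theta^+}{1+\vartheta},\qquad\Pi_1^o=\frac{\text{signal prior}+\Theta^-}{1+\vartheta}.$$
By (12), $\|\mathsf M(\Pi_0^o)-\mathsf M(\Pi_1^o)\|\le\eta_L\lambda/100$.

To define $\Pi_0$ and $\Pi_1$, draw models independently at $o_1,\dots,o_k$. Add their intensities and their functions $p,q,\Sigma$, and add mass $100n$ at $o_0$. Each local function is bounded in absolute value by $(3\delta-d_Z(\cdot,o))_+$. The gluing property shows that the result is a binary model. Under $\Pi_0$, it has $\Sigma=0$.

The local processes are independent, so
$$\|\mathsf M(\Pi_0)-\mathsf M(\Pi_1)\|\le k\eta_L\lambda/100=n\eta_L/100\to0 .$$

Under $\Pi_1$, consider the centres whose model comes from $\Theta^-$. By (12), their number and their total intensity each have mean at most $n/100$. With probability at least $0.98$, both are at most $n$. On that event, $|\Lambda|\le102n$ and at least $k/2$ centres carry a signal. By (9),
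$$\int|\Sigma|\,d\Lambda\ge ck\lambda a/2=cna/2 .$$
Lemma S2 now gives $\varepsilon_n\ge c'a$. ∎

### S6 Proofs of Theorems 1 and 2

Under Assumption 3,
$$B_n\le C\begin{cases}1,&d<4,\\ \log n,&d=4,\\ n^{1-4/d},&d>4.\end{cases}\tag{13}$$
In every case, $B_n/n\le Cn^{-4/(d+4)}$.

*Proof of Theorem 1.* Since $N(\varepsilon/2)\le C\varepsilon^{-d}$, condition (2) follows from
$$\varepsilon^2\ge C\Big\{\frac{\varepsilon^{-d/2}}n+\frac{\varepsilon^{-d}}{n^{3/2}}+\frac{B_n}n+\frac{\varepsilon^{-d}B_n}{n^2}\Big\}.$$
By (13), this holds for $\varepsilon=C'n^{-\rho(d)}$ with $C'$ large. Theorems 3 and 4 with $\alpha=\gamma=1/4$ give the upper bound.

For the lower bounds, apply Theorem 5 with $r$ a small multiple of $n^{-2/(d+4)}$ or of $n^{-3/(2d+4)}$. For $d>8$, apply Theorem 6.

Finally, consider the restriction $P_Z\ll\mu$. Given a law $P$ arising from a binary model, replace $Z$ by a draw from $\mu$ conditioned on $B(Z,h)$. The resulting law is within $O(h)$ in total variation of the law $P^h$ that has this new marginal and the original functions $p,q,\Sigma$. We have $P^h_Z\ll\mu$ and $\Delta(P^h)\ge\Delta(P)-h$, and $P^h$ is null whenever $P$ is.

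A test for the restricted problem, applied after this perturbation, is therefore a test for binary models with additional error $O(nh)$. The contradiction in Lemma S2 persists for small $h$, so the lower bounds remain valid. ∎

*Proof of Theorem 2.* Use the partition of Theorem 4 and put $w=\min(1,n\varepsilon^d)$. Under the density bound, $\lambda_A\le Cn\varepsilon^d$ for every cell. Hence
$$EK\le\min\Big(N,\sum_A\lambda_A^2\Big)\le C\varepsilon^{-d}w^2 .$$
Given one subsample, the other occupies any specified cell with probability at most $Cw$. Thus (5) gives $ER\le CwB_n$. By (6), $S\ge cn\varepsilon^2w$.

Lemma S1 applies once $n\varepsilon^2\ge C(\varepsilon^{-d/2}+B_n)$ and $n\varepsilon^2w\ge C$. Both hold for $\varepsilon=C'n^{-2/(d+4)}$ with $C'$ large. Theorem 3 controls the size over all of $\mathcal P_0$.

For the lower bound, take $\Lambda=100n\mu$ and $p=q=0$. Compare $\Sigma=0$ with $\Sigma=\sum_j\sigma_jt_j$, where $t_j=(a-d_Z(\cdot,w_j))_+$ and $\{w_j\}$ is a maximal $2a$-separated set in $\Omega_Z$. Then $\int|\Sigma|\,d\mu\ge ca$. The chi-squared divergence is
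$$\prod_j\cosh\Big(100n\int t_j^2\,d\mu\Big)-1\le\exp(Cn^2a^{d+4})-1 .$$
Take $a$ to be a small multiple of $n^{-2/(d+4)}$ and apply Lemma S2. ∎

### S7 Proofs for Section 6

*Proof of Corollary 7.* Splitting the integral at $\varepsilon/2$ gives
$$B_n\le n\varepsilon^4/64+4N(\varepsilon/2).$$
Thus, for $\varepsilon$ below a universal constant, (2) holds whenever $n\ge CN(\varepsilon/2)/\varepsilon^2$. This proves $\varepsilon_n\to0$ on totally bounded spaces. On any other space, $N(r)=\infty$ for some $r\le1$, and Theorem 5 gives $\varepsilon_n\ge cr$ for every $n$.

Suppose $\log N(r)\asymp r^{-\kappa}$. A large multiple $\varepsilon$ of $(\log n)^{-1/\kappa}$ has $N(\varepsilon/2)\le\sqrt n$, which gives the upper bound. A small multiple $r$ has $N(r)\ge n^2$, and Theorem 5 gives the lower bound.

Quantile functions identify the laws on $[0,1]$ under $W_p$ with nondecreasing functions $[0,1]\to[0,1]$ under the $L_p$ norm. For this class, $\log N(r)\le C/r$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Conversely, consider step functions equal to $(i-1)/k$ or $i/k$ on the $i$th of $k$ equal intervals. By the Varshamov–Gilbert bound, they include $e^{ck}$ functions at mutual distance at least $c/k$. Hence $\kappa=1$. ∎

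*Proof of Proposition 8.* Let $\Omega_Z$ be the disjoint union of a point $o$ and sets $E_j$ of size $2^{jd}$, $j\ge0$. Put $r(o)=0$ and $r(z)=2^{-j}$ on $E_j$. For $z\ne z'$, let $d_Z(z,z')=\max\{r(z),r(z')\}$. This space is compact and has $N(r)\asymp r^{-d}$. The set $\Omega_0=\{z:r(z)\le\varepsilon/20\}$ omits only $k=O(\varepsilon^{-d})$ points.

For a set $A$, write $F(A)=P(Z\in A)\operatorname{Cov}(X,Y\mid Z\in A)$. This is a Lipschitz function of the four probabilities $P(X=x,Y=y,Z\in A)$, since $uv/w$ has bounded gradient on $\{|u|,|v|\le w\}$. In particular, for finite $Z$, the quantity $\Delta=\sum_z|F(\{z\})|$ is at most a constant times the total variation distance to conditional independence.

If $\Delta(P)\ge\varepsilon$, then either $\Omega_0$ or its complement contributes at least $\varepsilon/2$. We use one test for each case.

In the first case, the Lipschitz conditions give $|F(\Omega_0)|\ge\varepsilon/2-\varepsilon/20-\varepsilon^2/400$. Under the null, $|F(\Omega_0)|\le\varepsilon^2/400$. The empirical version of $F(\Omega_0)$ separates these with $O(\varepsilon^{-2})$ observations.

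In the second case, replace every observation with $Z\in\Omega_0$ by $(1,1,o)$. This preserves the null. Canonne et al. (2018) showed that, for binary $X,Y$ and $O(k)$ values of $Z$, conditional independence can be tested at total variation separation $\varepsilon$ with
$$O\big(k^{1/2}\varepsilon^{-2}+k^{6/7}\varepsilon^{-8/7}\big)$$
observations.

Running both tests with small constant error requires $O(\varepsilon^{-(6d+8)/7})$ observations. Finally, for $d\ge8$ the inequality $7/(6d+8)>\rho(d)$ is equivalent to $d^2-18d-32>0$, which holds for $d\ge20$. ∎

## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM* 60.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of SODA*.

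Chen, D., Hore, R. and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of FOCS*.

Gao, M., Gan, K. and Ghosal, P. (2026). MixCIT: a kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Annals of Statistics* 50.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49.

Park, J. and Muandet, K. (2020). A measure-theoretic approach to kernel conditional mean embeddings. *Advances in Neural Information Processing Systems* 33.

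Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Tan, W., Li, B. and Xue, L. (2026). Distance profile embedding for independence and conditional independence testing of random objects. arXiv:2607.28981.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Zhang, Y., Yang, Y. and Shao, X. (2026). Conditional independence testing for random objects via generative models. arXiv:2611.28222.

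Zhou, H. and Müller, H.-G. (2025). Association and independence test for random objects. arXiv:2505.01983.
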